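# THE TENFOLD WAY AND SHORT-DISTANCE PARAMETRIC CORRELATIONS FROM SELF-AVERAGING LEVEL VELOCITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a random spectrum that depends in a stationary and uniformly smooth way on many external parameters. No underlying matrix, level distribution or equation of motion is assumed. Suppose that an isolated, nearly degenerate cluster of $n\ge4$ levels shows some level repulsion, and that its velocity covariance, averaged over the parameters, has a nonrandom positive definite limit. Let the number of parameters tend to infinity and then the width of the cluster to zero. We prove that the cluster is then distributed, and moves along random directions, as the spectrum of a linear random matrix pencil from one of the ten symmetry classes, or a mixture of these. At short distances this yields both the random matrix repulsion factor and the Brownian motion model with $\tau=\delta u^2$. It also forces $\beta=1,2,4$ and quantizes the hard-edge index $\alpha$.

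PACS numbers: 05.40.-a, 05.45.Mt, 73.23.-b

---

The universality classes of random matrix theory are usually obtained by classifying operators. Dyson's three classes [1] and their extension to ten [2] list the possible symmetries of a Hamiltonian. The repulsion exponent $\beta$ then counts real matrix elements, as in the argument of von Neumann and Wigner [3]. Probability enters afterwards, through an ansatz such as maximum entropy.

The response of the levels to a perturbation $\delta u$ is also found to be universal [4]. Beenakker and Rejaei [5] described it by a second ansatz, Dyson's Brownian motion [6] with the fictitious time $\tau=\delta u^2$. Macêdo [7] carried this description to the hard edge of the transmission spectrum of a disordered conductor. He started from the Laguerre ensemble, whose repulsion factor is

$$w(x)=\prod_{i<j}|x_i^2-x_j^2|^\beta\prod_i x_i^{m},\qquad m=\beta\alpha+1,\tag{1}$$

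and proposed that each real $\alpha>-1$ labels a universality class of parametric correlations. The range of validity of the Brownian description was examined in Ref. 8. The level dynamics of Pechukas and Yukawa [9] aims to justify random matrix statistics through parametric motion, but it too begins with a family of matrices.

Level statistics alone do not seem to single out ten classes. The ensemble (1) exists for all $\beta>0$ and $m>-1$ and has a matrix model [10]. There are also matrix diffusions whose eigenvalues perform Dyson's motion with nonclassical $\beta$ [11].

In this letter we show that the ten classes are nevertheless selected by a statistical property of the levels. For a smooth stationary spectrum with many parameters and some repulsion, that property is the self-averaging of the velocities. It implies that a tight cluster of four or more levels is governed by a matrix of one of the ten classes, and we construct this matrix from the derivatives of the levels. Both ansätze then hold at short distances.

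The result is a probabilistic counterpart of the theorem of Jordan, von Neumann and Wigner [12], who recovered matrices from axioms on observables. The geometric part of the proof rests on Terng's theory of isoparametric submanifolds [13] and on Thorbergsson's classification [14]; related polynomial algebras are studied in Ref. 15. Huang, Inauen and Menon [11] have identified level repulsion with the mean curvature of isospectral orbits in a given matrix space. The new step here is to produce the space and its orbits from the random spectrum.

We first fix the setting. A *spectrum* is a locally finite multiset with at least $n$ points, and possibly infinitely many. It lies in $[0,\infty)$ in the *hard-edge* case and in $\mathbb R$ in the *bulk* case. For a conductor the levels are $x_i=(1/T_i-1)^{1/2}$, where the $T_i$ are the transmission eigenvalues.

For each $M$ let a random spectrum depend on $u\in\mathbb R^M$. Denote by $x(u)=(x_1,\dots,x_n)$ its $n$ levels nearest to the origin, in increasing order. For $\varphi\in C_c^\infty(\mathbb R)$, taken even at a hard edge, let $F_\varphi(u)$ be the sum of $\varphi$ over all levels. We suppose that $\pi(\varepsilon)=\Pr(|x(0)|\le\varepsilon)$ is positive for every $\varepsilon>0$, and write

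$$\Pr{}^*(\,\cdot\,)=\limsup_{\varepsilon\to0}\ \limsup_{M\to\infty}\ \Pr\big(\,\cdot\ \big|\ |x(0)|\le\varepsilon\big).$$

The hypotheses are the following.

(i) *Stationarity.* The law of the family of spectra is invariant under translations of $u$.

(ii) *Smooth response.* Almost surely all $F_\varphi$ are smooth in $u$. There is a $\delta>0$ such that, for every $\varphi,k,q$,

$$\mathrm E\big[\|F_\varphi\|^q_{C^k(B)}\ \big|\ x(0)\big]\le K(\varphi,k,q)\qquad\text{when }|x(0)|\le\delta .$$

This is required for all $M$ and for the unit ball $B$ of every subspace of dimension at most $k$.

(iii) *Self-averaging.* There is a nonrandom positive definite matrix $g$ such that

$$\Gamma_{ij}=\frac1M\sum_{a=1}^M\frac{\partial x_i}{\partial u_a}\frac{\partial x_j}{\partial u_a}\Big|_{u=0}\tag{2}$$

satisfies $\Pr^*(\|\Gamma-g\|>\eta)=0$ for every $\eta>0$.

(iv) *Repulsion and isolation.* As $s\to0$,

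$$\Pr{}^*\big(\min_i(x_{i+1}-x_i)\le s\varepsilon\big)=o(s),\qquad \Pr{}^*(\text{a further level lies in }[-s,s])=o(1).$$

At a hard edge we also require $\Pr^*(x_1\le s\varepsilon)=o(1)$.

By (ii) and (iv), the velocities in (2) exist outside an event with $\Pr^*=0$. Hypothesis (iv) prescribes no exponent, and (iii) does not assume that different levels move independently.

By a *class* we mean one of the matrix spaces $\mathfrak p$ of the tenfold way, with $n$ levels. The levels $x(X)$ of $X\in\mathfrak p$ are its eigenvalues in the bulk and its singular values at a hard edge. Multiplicities and zeros forced by symmetry are omitted, and the norm is fixed by $|X|=|x(X)|$.

In the bulk the classes are the real, complex and quaternionic Hermitian matrices. The image of Lebesgue measure under $x$ is proportional to $w(x)\,dx$, where now $w=\prod_{i<j}|x_i-x_j|^\beta$ and $\beta=1,2,4$. At a hard edge $w$ is given by (1), with the following indices [2,16], where $\nu=0,1,2,\dots$

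| class | BDI | AIII | CII | CI | C | D | DIII |
|---|---|---|---|---|---|---|---|
| $\beta$ | 1 | 2 | 4 | 1 | 2 | 2 | 4 |
| $m$ | $\nu$ | $2\nu+1$ | $4\nu+3$ | 1 | 2 | 0 or 2 | 1 or 5 |

Our main result is the following.

**Theorem.** *Let $n\ge4$ and assume (i)–(iv).*

*(a) At a hard edge $g_{ij}=\sigma^2\delta_{ij}$. In the bulk $g_{ij}=\sigma^2\delta_{ij}+\kappa$. Here $\sigma>0$ and $\kappa$ are constants.*

*(b) Let $e_1,\dots,e_k$ be independent centered Gaussian vectors in $\mathbb R^M$ with covariance $I/M$, independent of the spectra. Put*

$$\tilde x(t)=\varepsilon^{-1}g^{-1/2}\,x\big(\varepsilon(t_1e_1+\dots+t_ke_k)\big),\qquad t\in\mathbb R^k,$$

*and condition on $|\tilde x(0)|\le1$. There is a function $M_0(\varepsilon)$ with the following property. Every sequence with $\varepsilon\to0$ and $M\ge M_0(\varepsilon)$ has a subsequence along which*

$$\tilde x(t)\ \longrightarrow\ x(X_0+t_1X_1+\dots+t_kX_k)\tag{3}$$

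*in finite-dimensional distributions. The matrices belong to a class $\mathfrak p$, which may be random. Given $\mathfrak p$ they are independent, $X_0$ is uniform in the unit ball, and $X_1,\dots,X_k$ are standard Gaussian.*

Given the class, the limit of $\tilde x(0)$ therefore has density proportional to $w$ on the unit ball. The sum $\sum_l t_lX_l$ has the law of Brownian motion in $\mathfrak p$ at time $\tau=|t|^2$. Hence the transition density from $\tilde x(0)$ to $\tilde x(t)$ in the limit solves

$$\frac{\partial\rho}{\partial\tau}=\frac12\sum_i\frac{\partial}{\partial x_i}\Big(\frac{\partial\rho}{\partial x_i}-\rho\,\frac{\partial\ln w}{\partial x_i}\Big).$$

At a hard edge this is Eq. (6) of Ref. 7 with $\gamma=2/\beta$, without the confining term, which disappears at short distances.

**Corollary.** *Let $n\ge4$ and assume (i)–(iv). Suppose that on $|x|\le\delta$ the density of $x(0)$ lies between $K^{-1}w$ and $Kw$, uniformly in $M$, for some real $\beta>0$ and, at a hard edge, $m>-1$. Then $\beta\in\{1,2,4\}$, and at a hard edge $(\beta,m)$ appears in the table. In particular, for $\beta=2$ the only possible hard-edge indices are $\alpha=\pm\frac12,0,1,2,\dots$*

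Every class occurs. Fix $A\in\mathfrak p$, and let $X(u)$ be the Gaussian field in $\mathfrak p$ with mean $A$ and covariance $e^{-|u-u'|^2/2}I$. Then (i) is clear. Up to constants, $F_\varphi$ is the trace of $\varphi$ of a Hermitian matrix, so it has bounded derivatives in $X$. Since $X(u)-e^{-|u|^2/2}X(0)$ is independent of $X(0)$, (ii) follows. The gradients of the $x_i$ on $\mathfrak p$ are orthonormal, so the velocities are independent standard normal variables and (iii) holds. The level density is comparable with $w$ near the origin, which gives (iv).

Because $A$ is arbitrary, these examples also show that the hypotheses cannot determine the statistics at finite distances. The bound $n\ge4$ is needed because the $3\times3$ Hermitian octonionic matrices have $\beta=8$.

We turn to the proof. It uses two deterministic lemmas. The first recognizes matrix spaces from a system of polynomial identities. The second extracts such a system from functions of many variables.

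Let $W$ be the group of signed permutations at a hard edge, and of permutations in the bulk. Its open chamber $C$ is $\{0<x_1<\dots<x_n\}$ or $\{x_1<\dots<x_n\}$. Its *roots* $\omega$ are the linear forms $x_i$ and $x_j\pm x_i$ at a hard edge, and $x_j-x_i$ in the bulk, with $i<j$. Those involving two levels will be called *pair roots*.

For $1\le j\le n$ put $p_j=\sum_i x_i^{d_j}$, where $d_j=2j$ at a hard edge and $d_j=j$ in the bulk. The $p_j$ generate the $W$-invariant polynomials, so

$$\nabla p_i\cdot\nabla p_j=A_{ij}(p)$$

for certain polynomials $A_{ij}$. The map $p$ is a homeomorphism of $\overline C$ onto a closed set. Its Jacobian is a nonzero constant times $\prod_\omega\omega$.

A *model* is a system of homogeneous polynomials $\Phi_j$ of degrees $d_j$ on some $\mathbb R^D$ such that

$$\nabla\Phi_i\cdot\nabla\Phi_j=A_{ij}(\Phi),\qquad \Phi_j(z)=|z|^2\ \text{ when }d_j=2,\tag{4}$$

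and such that $\Phi(\mathbb R^D)$ is contained in $p(\overline C)$ and meets $p(C)$. Its level map is $x=p^{-1}\circ\Phi$.

We shall use the following classical result [14]. A compact connected submanifold of Euclidean space is *isoparametric* if its normal bundle is flat and its principal curvatures along parallel normal fields are constant. Suppose that it lies in no affine hyperplane, is not a product, and has codimension at least three. Then it is congruent to a principal orbit of the isotropy representation of an irreducible symmetric space. For such an orbit the normal spaces are Cartan subspaces, the focal hyperplanes are the kernels of the restricted roots, and equivariant normal fields are parallel.

**Lemma 1.** *For every model there are integers $\mu_\omega\ge0$ and a constant $c>0$ with the following properties.*

*(a) For each $\varsigma\in W$, the image of Lebesgue measure under $x$ is at least $c\prod_\omega|\omega(\varsigma x)|^{\mu_\omega}dx$ on $C$.*

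*(b) If $n\ge4$ and $\mu_\omega>0$ for all pair roots, then a linear isometry identifies $\mathbb R^D$ and its level map with one of the classes.*

*Proof.* On the open set $\Phi^{-1}(p(C))$ the $x_i$ are smooth, and by (4) the vectors $v_i=\nabla x_i$ are orthonormal. Let $S_i$ and $T_i$ be the second and third derivatives of $x_i$. Differentiating $v_i\cdot v_j=\delta_{ij}$ once and twice gives

$$S_iv_j+S_jv_i=0,\qquad T_i(v_j)+T_j(v_i)+S_iS_j+S_jS_i=0 .$$

In particular $S_iv_i=0$ and $T_i(v_i)=-S_i^2$. Evaluating the second identity on the pair $(v_i,v_j)$ now gives $-3|S_iv_j|^2=0$. (This is O'Neill's formula [17] for flat spaces.)

Differentiating $S_iv_j=0$ gives $T_i(v_j)=-S_iS_j$. The left side is symmetric, so the $S_i$ commute. The frame $v$ is constant along its own flows. For small $\xi$, the point $z+\sum_k\xi_kv_k(z)$ therefore has levels $x+\xi$ and Hessians $S_i(1+\sum_k\xi_kS_k)^{-1}$, where $x$ and $S_i$ are evaluated at $z$.

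Let $e$ be a unit joint eigenvector of the $S_i$ with eigenvalues $\lambda=(\lambda_1,\dots,\lambda_n)\ne0$. It is orthogonal to the $v_i$. At the displaced point,

$$e\cdot\nabla^2\Phi_j\,e=\frac{\lambda\cdot\nabla p_j(x+\xi)}{1+\lambda\cdot\xi}.$$

The left side is a polynomial in $\xi$. Hence all the numerators vanish on the hyperplane $1+\lambda\cdot\xi=0$, and so does the Jacobian of $p$ at $x+\xi$. This hyperplane must be $\omega(x+\xi)=0$ for some root, that is, $\lambda=\nabla\omega/\omega(x)$.

Fix a connected component $\Sigma$ of a nonempty level set $\{x=x^0\}$ with $x^0\in C$. It is compact because $|z|=|x^0|$ on it. Let $\mu_\omega$ be the multiplicity of the joint eigenvalue $\nabla\omega/\omega(x^0)$, which is constant on $\Sigma$ by continuity. The $v_i$ form a parallel normal frame with shape operators $-S_i$. Thus $\Sigma$ is isoparametric.

Differentiating $|z|^2=|x|^2$ gives $z=\sum_i x_iv_i$. Consider the map $\Psi(z,\xi)=\sum_i\xi_iv_i(z)$ on $\Sigma\times\mathbb R^n$. The identities

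$$\Phi(\Psi)=p(\xi),\qquad \nabla\Phi_j(\Psi)=\sum_i\partial_ip_j(\xi)\,v_i(z)\tag{5}$$

hold for $\xi$ near $x^0$. Being polynomial in $\xi$, they hold everywhere. For $\xi$ in a fixed open chamber they recover $\xi$, $v(z)$ and hence $z$ from $\Psi$, so $\Psi$ is injective there. Its Jacobian is $\prod_\omega|\omega(\xi)/\omega(x^0)|^{\mu_\omega}$. This proves (a).

In the coordinates $\xi$, the focal hyperplanes of $\Sigma$ are the $\{\omega=0\}$ with $\mu_\omega>0$. Assume the hypothesis of (b). At a hard edge their normals span $\mathbb R^n$ and do not split into two orthogonal families. So $\Sigma$ lies in no hyperplane and is not a product. In the bulk $\Phi_1$ is linear, and the same is true after splitting off the direction $\nabla\Phi_1$. The codimension is then $n-1\ge3$.

By the result quoted above, $\Sigma$ is a principal orbit of an isotropy group $\mathcal K$. The action is linear, since its center is the common point of the focal hyperplanes. The Weyl group has type $A_{n-1}$, $B_n$ or $D_n$. For $n\ge4$, Cartan's list [16] leaves exactly the classes described above, with $\nabla\Phi_1$ supplying the scalar matrices in the bulk.

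The frame $v$ is parallel and hence $\mathcal K$-equivariant. Every orbit meets the Cartan subspace, so (5) shows that $\Phi$ is $\mathcal K$-invariant. Finally, the coordinates $\xi$ agree with the standard ones up to an orthogonal symmetry of the focal hyperplanes. Modulo $W$, such a symmetry is a change of sign of the traceless part in the bulk, or triality in type $D_4$. The first is induced by $X\mapsto-X$ on traceless matrices. The second is induced by an automorphism of $\mathfrak{so}(4,4)$ or $\mathfrak{so}(8,\mathbb C)$. This proves (b). ∎

For a function $U$ that is smooth near $0\in\mathbb R^M$, let $\|U\|_{k,l}$ be the Hilbert–Schmidt norm of the tensor $\nabla^k\Delta^lU(0)$. Consider sequences of such functions, with $M$ varying. Call a sequence *bounded* if each of these norms is bounded, and *null* if each tends to zero.

By Leibniz's rule, $\nabla^k\Delta^l(UV)$ is a sum of contractions of tensors $\nabla^{k'}\Delta^{l'}U$ with tensors $\nabla^{k''}\Delta^{l''}V$. The number of terms does not depend on $M$. By the Cauchy–Schwarz inequality, the bounded sequences form an algebra and the null sequences an ideal, and both are stable under $\Delta$. Since $2\nabla U\cdot\nabla V=\Delta(UV)-U\Delta V-V\Delta U$, the sequence $\nabla U\cdot\nabla V$ is null when $U$ is bounded and $V$ is null.

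**Lemma 2.** *Let $P_1,\dots,P_n$ be bounded sequences such that $\nabla P_i\cdot\nabla P_j-A_{ij}(P)$ is null, and $\|P_j\|_{k,l}\to0$ whenever $k+2l>d_j$. Let $Q$ be the $P_j$ with $d_j=2$, and put $S=\frac12\nabla^2Q(0)$ and $b=\frac12\nabla Q(0)$.*

*Let $\Pi$ be the spectral projection of $S$ for $(\frac12,\infty)$, and identify its range isometrically with $\mathbb R^D$. Put $z=\Pi b$, and let $\Phi_j$ be the restriction to this range of the Taylor term of $P_j$ of degree $d_j$.*

*Then $(D,\Phi,z)$ is bounded, $P_j(y)-\Phi_j(z+\Pi y)$ is null, and every limit point of $(D,\Phi)$ satisfies (4).*

*Proof.* We may replace $P_j$ by its Taylor polynomial of degree $d_j$, since the difference is null. The sequence $|\nabla Q|^2-4Q$ is null. Thus the quantities

$$|b|^2-Q(0),\qquad Sb-b,\qquad \|S^2-S\|_{HS},\qquad \operatorname{tr}(S^2-S)$$

all tend to zero. For real $s$ we have $|s-1_{s>1/2}|\le2|s^2-s|$, so $\|S-\Pi\|_{HS}\to0$. Hence $D=\|\Pi\|^2_{HS}$ is bounded, $\operatorname{tr}S-D\to0$ and $b-z\to0$. It follows that $Q-|z+\Pi y|^2$ is null.

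Let $\mathcal E=(z+\Pi y)\cdot\nabla$. This operator preserves null sequences. Euler's identity for $p_j$ and the hypothesis show that $\frac12\nabla Q\cdot\nabla P_j-d_jP_j$ is null. Therefore $(\mathcal E-d_j)P_j$ is null.

Use the coordinates $z+\Pi y$ and $(1-\Pi)y$. On polynomials of degree at most $d$, the operator $\mathcal E$ counts the degree in the first group of coordinates. Its projection onto the eigenvalue $d$ is $h(\mathcal E)$, where $h(s)=s(s-1)\cdots(s-d+1)/d!$. With $d=d_j$ we have $h(\mathcal E)P_j=\Phi_j(z+\Pi y)$. Since $s-d$ divides $1-h(s)$, the difference $P_j-h(\mathcal E)P_j$ is null.

The coefficients of $\Phi_j$ are bounded in terms of $\|P_j\|_{d_j,0}$. The identities (4) hold for $\Phi(z+\Pi y)$ up to null polynomials of bounded degree in boundedly many variables. They therefore hold exactly for every limit point. ∎

We can now prove the theorem. Introduce the variables

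$$u=\varepsilon y/\sqrt M,\qquad \hat x(y)=x(u)/\varepsilon,\qquad P_j(y)=p_j(\hat x(y)).$$

Gradients and Laplacians of random fields will refer to $y$. Thus $\nabla\hat x_i\cdot\nabla\hat x_j=\Gamma_{ij}$ at $y=0$.

*Step 1: bounds on derivatives.* Fix $a>0$. Take an odd smooth $\varphi$ supported in $(-a/2,a/2)$, with $\varphi(s)=s$ for $|s|\le a/4$. Take an even smooth $\psi$ supported in $(-a,a)$, with $0\le\psi\le1$ and $\psi=1$ on $[-a/2,a/2]$. Put

$$\tilde P_j=\varepsilon^{-d_j}F_{\varphi^{d_j}},\qquad \Omega_{a,r}=\{|\hat x(0)|\le r,\ F_\psi(0)\le n+\tfrac12\}.$$

For small $\varepsilon$, on $\Omega_{a,r}$ no further level lies in $[-a/2,a/2]$. Hence $\tilde P=P$ near $y=0$. By (iv), the conditional probability of $\Omega_{a,r}$ given $|\hat x(0)|\le r$ is asymptotically close to one when $a$ is small.

Restrict $t=u/\varepsilon$ to a fixed ball in a subspace of dimension at most $k$, where $k>d_n$. Let $Z\ge1$ bound the $C^k$ norms in (ii) of $F_\psi$ and of the $F_{\varphi^{d_j}}$. For $d_j\le l\le k$, the $t$-derivatives of $\tilde P_j$ of order $l$ are $O(Z\varepsilon^{l-d_j})$. Those of $F_\psi$ of positive order are $O(Z\varepsilon)$.

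The lower derivatives are controlled by positivity. The member $\tilde Q$ of degree two is nonnegative, and on $\Omega_{a,r}$

$$\tilde Q(t)+\tilde Q(-t)\le2r^2+O(Z).$$

Thus $\tilde Q=O(Z)$ on the ball. For $d_j\ge2$ we have $|\tilde P_j|\le\tilde Q^{d_j/2}$. Interpolating between this bound and the bound at order $d_j$, all lower derivatives are $O(Z^{d_j})$. For $d_j=1$ this is immediate.

If $Z\varepsilon$ is small, then $\tilde P=P$ on the whole ball. Indeed $F_\psi$ stays below $n+1$, and the bound on $\tilde Q$ prevents the $n$ small levels, which move continuously, from reaching modulus $a/4$.

By Jensen's inequality, $\|U\|_{k,l}^2$ is at most an average of squares of $t$-derivatives of $U$ of order $k+2l$ along coordinate directions. So (ii) gives, for every $q$ and with $K$ independent of $M$ and $\varepsilon$,

$$\mathrm E\big[\|P_j\|_{k,l}^q\,1_{\Omega_{a,r}}\ \big|\ x(0)\big]\le\begin{cases}K,&k+2l\le d_j,\\ K\varepsilon^q,&k+2l>d_j.\end{cases}\tag{6}$$

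The same bound holds for $F_\psi$, with $d_j$ replaced by $0$.

*Step 2: clusters of comparable width have comparable probability.* Condition on $|\hat x(0)|\le1$ and put $Q(s)=|x(\varepsilon se_1)|^2/\varepsilon^2$. Given the spectra, $Q'(0)$ is a centered Gaussian variable of variance $4\hat x\cdot\Gamma\hat x$. When $\Gamma\ge g/2$, it is at most $-c\sqrt{Q(0)}$ with probability at least $1/3$, for a constant $c\in(0,1)$.

Let $\varepsilon$ be small and $M$ large. By (iii), $\Gamma\ge g/2$ with probability at least $7/8$. By Step 1 there is a constant $K\ge1$ such that $|Q''|\le K$ on $[0,1]$ with probability at least $7/8$. With probability at least $1/6$ all three events occur, and then

$$Q(c/K)\le1-c^2/(2K)=:\vartheta^2<1 .$$

Stationarity now gives $\pi(\vartheta\varepsilon)\ge\pi(\varepsilon)/6$. By iteration, $\pi(r\varepsilon)/\pi(\varepsilon)$ is asymptotically bounded for each fixed $r$.

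Choose $M_0(\varepsilon)\to\infty$ by a diagonal argument, so that these bounds and hypotheses (iii) and (iv) hold at all the scales $r\varepsilon$, $r\in\mathbb N$, along any sequence with $\varepsilon\to0$ and $M\ge M_0(\varepsilon)$. Fix such a sequence.

Put $\mathbf P=\Pr/\pi(\varepsilon)$, with integral $\mathbf E$. Each event $\{|\hat x(0)|\le r\}$ has bounded $\mathbf P$-measure. From now on, "tight" and "in measure" refer to the restriction of $\mathbf P$ to each of these events. Likewise, laws are tested against bounded continuous functions that vanish for large $|\hat x(0)|$.

*Step 3: the form of $g$.* Let $\zeta=\chi(F_\psi)$, where $\chi$ is smooth, $0\le\chi\le1$, $\chi=1$ below $n+\frac18$ and $\chi=0$ above $n+\frac14$. Let $f(x)$ and $h(x)$ be smooth functions of $p(x)$, with $f$ of compact support. Then $\zeta f(\hat x)$ is a smooth stationary field. For a suitable $r$, it vanishes near $y=0$ outside $\Omega_{a,r}$.

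An integrable derivative of an integrable stationary field has mean zero. Hence

$$\mathbf E\big[\nabla(\zeta f(\hat x))\cdot\nabla(h(\hat x))\big]=-\mathbf E\big[\zeta f(\hat x)\,\Delta(h(\hat x))\big].$$

Let $\varrho$ be a subsequential limit of the law of $\hat x(0)$ under $\zeta\mathbf P$. By (iv) it gives no mass to the walls of $C$, and it is nonzero if $a$ is small. By (6), the term containing $\nabla\zeta$ tends to zero and the other terms are uniformly integrable. Using (iii) on the left and the conditional bound (6) on the right, we obtain

$$\Big|\int\nabla_xf\cdot g\,\nabla_xh\;d\varrho\Big|\le K_h\int|f|\,d\varrho .\tag{7}$$

The constant is uniform over $f$ supported in a fixed compact set.

Near a point of $C$ we may take $h=v\cdot x$ for any vector $v$. Apply (7) to the translates of a function $f\ge0$ along $gv$. By Gronwall's inequality, their integrals are either all zero or all positive. Since $g$ is invertible and $C$ is connected, the support of $\varrho$ contains $C$.

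Now take a point lying on exactly one wall. Let $s$ be the distance from that wall, and let $x'$ be the orthogonal projection onto it. The Jacobian of $p$ vanishes only to first order in $s$, so $(s^2,x')$ is locally a smooth function of $p$. We may therefore take $h=v\cdot x$ for any $v$ parallel to the wall.

For this $h$, (7) extends to all smooth $f(s,x')$ supported near the point. To see this, apply it to $f(\sqrt{s^2+\eta^2},x')$ and let $\eta\to0$, recalling that the wall has no mass. If $gv$ were transverse to the wall, we could translate a bump function along $gv$ from inside $C$ to outside $\overline C$. Its integral would pass from positive to zero, contradicting Gronwall's inequality.

Thus $g$ preserves every wall. Being symmetric, it commutes with the reflections in the walls and hence with $W$. This proves (a).

We now replace $\hat x$ by $g^{-1/2}\hat x$. This map preserves $C$ and multiplies all gaps by the same constant. Each new $P_j$ is a weighted homogeneous polynomial of degree $d_j$ in the old ones. So its derivatives still have bounded moments, those of order above $d_j$ are still $O(\varepsilon)$, and (6) persists. We may therefore assume $\Gamma\to I$.

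*Step 4: self-averaging extends to all derivatives.* Take $f=1$ on a large ball and put

$$U=\zeta f(\hat x)\,\big(\nabla P_i\cdot\nabla P_j-A_{ij}(P)\big).$$

At $y=0$ the last factor equals $\nabla_xp_i\cdot(\Gamma-I)\nabla_xp_j$. Thus $U(0)\to0$ in measure, and by (6) also in $L^2(\mathbf P)$. All the norms $\|U\|_{k,l}$ have bounded moments. Integration by parts gives

$$\mathbf E\|U\|_{k,l}^2=\mathbf E\big[U(-\Delta)^{k+2l}U\big]\le\big(\mathbf EU^2\big)^{1/2}\big(\mathbf E\|U\|_{0,k+2l}^2\big)^{1/2}\to0 .$$

When no further level lies in $[-a,a]$, we have $\zeta=1$ near $y=0$. Since $a$ is arbitrary, every norm of $\nabla P_i\cdot\nabla P_j-A_{ij}(P)$ tends to zero in measure.

*Step 5: the linear pencil.* Define $(D,\Phi,z)$ from $P$ as in Lemma 2, choosing the identification with $\mathbb R^D$ measurably. By (6) and Step 4, the hypotheses of that lemma hold with "bounded" read as tight and "null" as null in measure.

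Its conclusions hold in the same sense. Indeed, suppose that one of them failed on events of measure bounded below. Only countably many norms are involved, so we could choose sample points in these events along which all tight norms are bounded and all null norms tend to zero. This would contradict Lemma 2.

Pass to a subsequence along which the law of $(\hat x(0),D,\Phi,z)$ under $\mathbf P$ converges to a measure $\Lambda$. Then (4) and $\Phi(z)=p(\hat x(0))$ hold $\Lambda$-almost everywhere.

The vectors $\gamma_l=\sqrt M e_l$ are standard Gaussian, and $\tilde x(t)=\hat x(\sum_l t_l\gamma_l)$. By Step 1, replacing $P_j$ by its Taylor polynomial of degree $d_j$ changes its value at this point by $o(1)$ in measure. Moreover, if $V$ is a null sequence of polynomials of bounded degree, then averaging over the $\gamma_l$ gives

$$\mathrm E_\gamma\,V\Big(\sum_l t_l\gamma_l\Big)^2=\big(e^{|t|^2\Delta/2}V^2\big)(0)\to0 .$$

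Consequently

$$P\Big(\sum_l t_l\gamma_l\Big)-\Phi\Big(z+\sum_l t_l\Pi\gamma_l\Big)\to0\quad\text{in measure.}$$

Given the spectra, the $\Pi\gamma_l$ are independent standard Gaussian vectors in $\mathbb R^D$. We call them $X_l$.

The field $P$ takes values in the closed set $p(\overline C)$, and a Gaussian vector has full support. Hence $\Phi(\mathbb R^D)\subset p(\overline C)$ almost everywhere. By (iv), $\Phi(z)\in p(C)$ almost everywhere. Thus $\Phi$ is a model, and jointly with $(D,\Phi,z)$,

$$\tilde x(t)\ \longrightarrow\ x\Big(z+\sum_l t_lX_l\Big).\tag{8}$$

*Step 6: the model is a matrix space.* Let $N_s$ be the relatively open subset of $\overline C$ on which $|x|<1$ and some gap is smaller than $s$. By (8), stationarity and (iv),

$$\int\Pr\big(x(z+X_1)\in N_s\big)\,d\Lambda\le\liminf\mathbf P\big(\hat x(\gamma_1)\in N_s\big)=\liminf\mathbf P\big(\hat x(0)\in N_s\big)=o(s).$$

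Suppose that a model has $\mu_\omega=0$ for some pair root. The hyperplane $\omega=0$ is the image of the wall $x_1=x_2$ under an element of $W$. By Lemma 1(a), the law of $x(z+X_1)$ then dominates a positive multiple of Lebesgue measure near a generic point of that wall in the unit ball. The integrand above is therefore at least a positive multiple of $s$ as $s\to0$.

By Fatou's lemma, such models form a $\Lambda$-null set. By Lemma 1(b), almost every model is one of the classes.

*Step 7: the initial distribution.* We first show that the class does not change along the pencil. Let $\theta(y)$ be the countable family of all complete contractions of products of the tensors $\nabla^k\Delta^lP_j(y)$ with $k+2l=d_j$. We only contract indices of different factors, because traces within a factor are already supplied by $\Delta^l$. Each contraction is then bounded by the product of the Hilbert–Schmidt norms of its factors.

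By Step 5, $\theta(0)$ converges jointly with $(D,\Phi,z)$ to the family of all complete contractions of the coefficient tensors of $\Phi$. One of them is $\Delta|z|^2=2D$. By the first fundamental theorem for the orthogonal group, they determine $\Phi$ up to isometry. In particular they determine the class.

Apply Step 1 to the subspaces spanned by $e_1$ and at most $d_j$ coordinate directions. Between $y=0$ and $y=\gamma_1$, each $t$-derivative of $\tilde P_j$ of order $d_j$ changes by $O(\varepsilon)$ in mean square on $\Omega_{a,r}\cap\{|e_1|\le2\}$. Averaging over the coordinate directions gives the same bound for the Hilbert–Schmidt norm of the change of each tensor in $\theta$. Hence $\theta(\gamma_1)-\theta(0)\to0$ in measure, coordinate by coordinate.

By stationarity and the symmetry of $\gamma_1$, the joint $\mathbf P$-law of $(\hat x,\theta)$ at the two points $0$ and $\gamma_1$ is invariant under their exchange. Its limit has the same property.

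Fix a class $\mathfrak p$, and let $\Lambda_{\mathfrak p}$ be the law of $x(z)$ on the part of $\Lambda$ belonging to that class. The linear isometries of $\mathfrak p$ that preserve $x$ act transitively on its level sets. So, given $z$, the vector $x(z+X_1)$ has density $k(x(z),x')\,w(x')$. Up to a constant, $k$ is the average of the Gaussian kernel over two level sets, and it is symmetric and positive.

The exchange symmetry now says that

$$\Lambda_{\mathfrak p}(dx)\,k(x,x')\,w(x')\,dx'$$

is symmetric in $x$ and $x'$. Dividing by $k$ gives $\Lambda_{\mathfrak p}(dx)=c_{\mathfrak p}\,w(x)\,dx$ for a constant $c_{\mathfrak p}\ge0$.

By transitivity again, the law of the right side of (8) depends on $z$ only through $x(z)$. We may therefore take $z$ to be distributed by a multiple of Lebesgue measure on each of the countably many classes. The event $|z|\le1$ has finite positive $\Lambda$-measure, and its boundary is null. Conditioning (8) on this event gives (3). This completes the proof of the theorem. ∎

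To prove the corollary, note that the map $g^{-1/2}$ and the rescaling by $\varepsilon$ multiply $w$ by constants. By the theorem, a countable sum $\sum_{\mathfrak p}c_{\mathfrak p}w_{\mathfrak p}$ of the repulsion factors of the classes is therefore comparable with $w$ on the unit ball of $C$. The upper bound near the walls gives $\beta_{\mathfrak p}\ge\beta$ and, at a hard edge, $m_{\mathfrak p}\ge m$, whenever $c_{\mathfrak p}>0$.

Suppose that none of these classes had the same indices as $w$. Then every ratio $w_{\mathfrak p}/w$ would be homogeneous of positive degree. By dominated convergence, $\sum_{\mathfrak p} c_{\mathfrak p}w_{\mathfrak p}/w$ would tend to zero along almost every ray to the origin. This contradicts the lower bound. ∎

To summarize, in a smooth stationary spectrum with many parameters, self-averaging velocities and a qualitative repulsion condition force an isolated tight cluster of at least four levels into the tenfold way. They also determine its distribution and its motion along random directions, up to the weights of the classes and the constants $\sigma$ and $\kappa$. Within this setting, only the discrete part of the Laguerre family listed in the table describes a response to external perturbations.

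We have not obtained an explicit number of parameters, and we make no assertion about spectra that depend on only a few. Nor have we verified (i)–(iv) for a microscopic conductor. For such a system, the theorem reduces the short-distance form of the model of Ref. 7 to these hypotheses, of which the central one is a law of large numbers for first derivatives of the levels.
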